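# DUAL BOUNDS ON THE LEAST COST INFLUENCE PROBLEM UNDER POLYLOGARITHMIC TOLERANCE AUGMENTATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Least Cost Influence Problem asks for the cheapest incentives that spread a behavior through a threshold network. The *tolerance* of a vertex is the amount of incoming influence it can miss and still become active for free. For full adoption in any weighted directed network with $n$ vertices, we compute in expected polynomial time a dual bound $L$ for the original instance. We also find incentives of cost $O(\log^2 n)L$ that activate the network once the tolerances are multiplied by $O(\log^{14}n)$. The result extends to partial adoption if the number of inactive vertices may exceed its limit by a fixed factor greater than one. The guarantee is informative when thresholds are close to unanimity. Unless P = NP, the two polylogarithmic factors cannot both be made constant by a deterministic polynomial-time algorithm. The main tool is a theorem on acyclic networks of arbitrary depth: capacities costing little more than a longest path can carry a unit flow after an adversary deletes an inverse polylogarithmic fraction of the arcs entering every vertex.

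**Keywords:** social networks, dual bounds, bicriteria approximation, fault-tolerant flows.

## 1 INTRODUCTION

In the threshold model (Granovetter, 1978), an individual adopts a behavior when the influence of earlier adopters reaches a personal threshold. Following Kempe et al. (2003), much work has asked how to start a large cascade cheaply. In the LEAST COST INFLUENCE PROBLEM (LCIP), a planner lowers thresholds by paying incentives and must reach a fraction $\alpha$ of the network (Cordasco et al., 2015; Fischetti et al., 2018; Günneç et al., 2020).

Exact methods need dual (lower) bounds. Melo et al. (2023) observed that the usual linear relaxation often gives zero, and obtained a better bound by contracting strongly connected components. Their bound is just the smallest threshold when the network is strongly connected or $\alpha<1$. They introduced a weighted version of the problem and asked for better efficient bounds in the latter case. Como et al. (2026) give further bounds, using components and maximum acyclic subgraphs. Neither work proves an approximation guarantee on general networks.

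There is a serious obstacle to such a guarantee. Target set selection and the LCIP cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms (Chen, 2009; Cordasco et al., 2015). For target set selection, a conjecture on planted dense subgraphs raises the hardness to $n^{1/2-\epsilon}$ (Charikar et al., 2016). Positive results have therefore concerned special classes, such as trees (Günneç et al., 2020) and undirected networks with majority thresholds (Feige & Kogan, 2019). Borsik & Madarasi (2025) approximate related convex ordering costs on undirected graphs.

One classical positive result holds on every directed graph. If each vertex requires all of its incoming influence and $\alpha=1$, the LCIP is the feedback arc set problem. Cycle inequalities then give a bound within $O(\log^2 n)$ of the optimum (Leighton & Rao, 1999), and even within $O(\log n\log\log n)$ (Seymour, 1995; Even et al., 1998). This bound can fall to zero as soon as each vertex may miss one neighbor (Section 6). Polynomial integrality gaps also occur for cut problems with costs measured separately at each vertex (Charikar et al., 2017; Kalhan et al., 2019).

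### 1.1 Contributions

We extend the Leighton–Rao guarantee to the LCIP, at the price of enlarging tolerances. Let $\mathrm{OPT}_\lambda$ be the optimum when every vertex tolerates $\lambda$ times as much missing influence. For $\alpha=1$, Theorem 2 computes a number $L$ with

$$\frac{\mathrm{OPT}_\lambda}{O(\log^2 n)}\le L\le \mathrm{OPT},\qquad \lambda=O(\log^{14}n),$$

and a solution witnessing the first inequality. The graph, the weights and the individual tolerances are arbitrary. Thus the optimum can be hard to estimate only on instances where it drops sharply under a polylogarithmic change of tolerances. The theorem also covers $\alpha<1$ and the weighted problem of Melo et al., with a small loss in coverage. We know of no earlier guarantee of this kind for general directed networks.

The bound is always valid, but the guarantee has a limited range. A vertex whose tolerance is at least a $1/\lambda$ fraction of its incoming weight is free in $\mathrm{OPT}_\lambda$. The guarantee therefore concerns thresholds close to unanimity, and says nothing about thresholds equal to, for example, 70% of the incoming weight. We have not optimized the exponent 14 or implemented the algorithm.

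The main step is Theorem 1, on flows that survive failures at every vertex. This failure model resembles the bounded-degree faults of Bodwin et al. (2024). Protecting one layer at a time costs a factor exponential in the depth. We remove the dependence on depth.

Section 2 defines the problem and Section 3 gives a family of valid inequalities. Section 4 constructs their coefficients. Section 5 presents the lower bound algorithm and an extension to convex costs. Section 6 gives two limitations on dual bounds, and Section 7 concludes.

## 2 PROBLEM DEFINITION

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices and no loops or parallel arcs. Each arc $e$ has an integer influence $d_e>0$, and each vertex $v$ has an integer threshold $t_v\ge0$. A vertex becomes active when its incentive plus the influence of its active in-neighbors is at least $t_v$. Logarithms are in base two, and $a^+=\max\{a,0\}$.

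**Problem 1** (Weighted LCIP). *Given also vertex weights $w_v>0$ of sum $W$ and a number $\kappa\le W$, find nonnegative incentives of minimum sum that activate vertices of total weight at least $\kappa$.*

The LCIP is the case $w_v=1$, $\kappa=\lceil\alpha n\rceil$. Let $d^-(v)$ be the total weight entering $v$. The *tolerance* and the *fixed price* of $v$ are

$$r_v=(d^-(v)-t_v)^+,\qquad f_v=(t_v-d^-(v))^+.$$

A *schedule* $\sigma$ is an ordered subset of $V$, whose members are called active. It is *feasible* if its weight is at least $\kappa$. An arc $(u,v)$ is *missing* if $v$ is active and $u$ is inactive or comes after $v$. Let $b_\sigma(v)$ be the weight of the missing arcs entering $v$, and put

$$\mathrm{cost}_\lambda(\sigma)=\sum_{v\in\sigma}\Big(f_v+\big(b_\sigma(v)-\lambda r_v\big)^+\Big).$$

Let $\mathrm{OPT}_\lambda$ be the minimum over feasible schedules. For $\lambda=1$, each summand is exactly the incentive that $v$ needs after its predecessors are active. Any solution of Problem 1 gives a schedule of no greater cost, by sorting vertices by activation time. Hence the optimum of Problem 1 is the integer $\mathrm{OPT}=\mathrm{OPT}_1$.

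## 3 LINEAR PROGRAMMING FORMULATION

Let $x_v$ indicate that $v$ is active. For $u\ne v$, let $h_{uv}$ indicate that $v$ is active and $u$ does not precede it. Let $z_e$ indicate that the planner pays for the missing arc $e$. All variables lie in $[0,1]$, and the constraints below range over distinct vertices.

$$\min\ \sum_v f_vx_v+\frac12\sum_e d_ez_e$$

$$\sum_v w_vx_v\ge\kappa,\tag{1}$$

$$x_v-x_u\le h_{uv}\le x_v,\tag{2}$$

$$h_{uv}+h_{vu}\ge x_v,\tag{3}$$

$$h_{uv}\le h_{uu'}+h_{u'v}.\tag{4}$$

It remains to connect $z$ with the other variables. A *fault set* is a set $B\subseteq E$ in which the arcs entering each vertex $v$ have total weight at most $2r_v$. The incidence vector of a path has a one at its first vertex and at each of its arcs.

**Definition 1** (Robust Path Inequality). *Let $Z\subseteq V$ and $v\notin Z$. A vector $c\in\mathbb R_+^{Z\cup E}$ is robust if, for every fault set $B$, it is coordinatewise at least some convex combination of incidence vectors of $Z$–$v$ paths avoiding $B$. The associated inequality is*

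$$x_v\le\sum_{u\in Z}c_u(x_v-h_{uv})+\sum_e c_ez_e.\tag{5}$$

**Lemma 1.** *Every feasible schedule $\sigma$ gives a binary point that satisfies (1)–(4) and all inequalities (5), with objective value at most $\mathrm{cost}_1(\sigma)$.*

*Proof.* Define $x$ and $h$ as above. Constraints (1)–(3) are immediate. For (4), if $h_{uv}=1$ and $h_{u'v}=0$, then $u'$ precedes $v$ while $u$ does not, so $h_{uu'}=1$.

Set $z_e=1$ exactly on the missing arcs entering vertices with $b_\sigma(v)>2r_v$. At these vertices $b_\sigma(v)/2\le b_\sigma(v)-r_v$, which gives the bound on the objective. The other missing arcs form a fault set $B$.

Inequality (5) is clear if $v$ is inactive. Otherwise, consider a path from $u\in Z$ to $v$ avoiding $B$. If $z$ vanishes on it, none of its arcs is missing. Following it backwards shows that $u$ precedes $v$, so $x_v-h_{uv}=1$. The incidence vector of every such path therefore satisfies (5) in place of $c$. Since the quantities multiplying $c$ are nonnegative, $c$ satisfies it too. □

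## 4 ROBUST FLOWS

This section constructs cheap robust vectors in an acyclic network. At each vertex we must merge the vectors arriving along its incoming arcs, although an unknown $\varepsilon$ fraction of these arcs may fail. Dividing their average by $1-\varepsilon$ works, but compounds the loss at every level. We instead add capacity only to the extent that the vectors differ in many independent directions. A random linear function, used only in the analysis, bounds the total addition.

The argument borrows outlier removal from Dunagan & Vempala (2004) and adaptive sampling from subspace approximation (Deshpande & Varadarajan, 2007). Heavy-tailed linear functions are familiar from $\ell_1$ sketches (Indyk, 2006). Perturbing a linear function and asking where it can have a local maximum is the idea behind discrete Aleksandrov maximum principles (Kuo & Trudinger, 1990).

In this section $n$ is an upper bound on the number of vertices, so we may assume it exceeds any absolute constant. Given a rational $\eta\in[n^{-3},1]$, set

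$$k=1000\lceil\log n\rceil,\quad \delta=n^{-8},\quad \beta=\frac1{66k},\quad \tau=\frac{\beta}{200k^3},$$

$$\Lambda=\frac{4k^2}{\eta},\quad \zeta=\frac{\tau}{8\Lambda},\quad D=\frac{k^5}{\beta},\quad \varepsilon=\frac{\zeta}{4D}.$$

Thus $\varepsilon=\Theta(\eta/\log^{12}n)$.

### 4.1 Merging vectors

Let $Q$ be a set of at most $n^2$ coordinates. The input is a list $y_1,\dots,y_m\in\mathbb R_+^Q$ with $m\le2n$ and $\|y_j\|_1\le4$. All entries are multiples of $\delta$.

The algorithm maintains sets $S\subseteq\{1,\dots,m\}$ and $T\subseteq Q$. For a function $p$ on $S$, write $\|p\|=\frac1m\sum_{j\in S}|p(j)|$. Distances between functions refer to this norm. Coordinate $q$ defines the function $F_q(j)=y_j(q)$. Let $\mathrm{Span}(T)$ be the space of functions on $S$ spanned by the constant function $1$ and the $F_q$ with $q\in T$. Define

$$N_q=\min\{\|F_q-p\|:\ p\in\mathrm{Span}(T),\ p\le F_q\text{ on }S\},\qquad \rho=\sum_qN_q.$$

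These quantities cannot increase when $S$ shrinks or $T$ grows. Taking $p=0$ gives $\rho\le4$. An index $j\in S$ is an *outlier* if some $p\in\mathrm{Span}(T)$ satisfies

$$p(j)^2>\frac Dm\sum_{i\in S}p(i)^2.$$

For $N_q>0$, put $X_q=F_q/N_q$ and $\pi(q)=N_q/\rho$. A *trial* is the following attempt to decrease $\rho$.

1. Draw $q_1,\dots,q_k$ independently from $\pi$. Start with $J=\emptyset$. For $i=1,\dots,k$, add $i$ to $J$ if $X_{q_i}$ is at distance more than $\tau$ from $\mathrm{Span}(T\cup\{q_{i'}:i'\in J\})$. The trial fails if $|J|>k/100$.
2. Let $M=\mathrm{Span}(T\cup\{q_i:i\in J\})$. For a function $X$, let $\tilde X$ be $X$ minus its closest point in $M$, with ties broken lexicographically. Call $q$ *close* if $\|\tilde X_q\|\le\tau$. Put
$$\mathrm{Deep}(q)=\{j\in S:\tilde X_q(j)<-1/4\},\qquad \mathrm{gain}(R)=\pi\{q\text{ close}:\mathrm{Deep}(q)\subseteq R\}.$$
3. Find $R\subseteq S$ maximizing $\mathrm{gain}(R)-|R|/(32\beta m)$. The trial succeeds if the maximum exceeds $1/32$, and fails otherwise.

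Step 3 is a maximum weight closure problem, solvable by a minimum cut (Picard, 1976). The remaining computations, and the test for outliers, use linear programming and linear algebra. A failure in Step 3 implies

$$\mathrm{gain}(R)\le1/16\quad\text{whenever }|R|\le\beta m.\tag{6}$$

**Algorithm 1: Merge**

1. Set $S=\{1,\dots,m\}$ and $T=\emptyset$.
2. Delete outliers from $S$, one at a time, until there are none.
3. Compute $N=(N_q)_{q\in Q}$ and $\rho$. If $\rho>\delta$, run up to $n^5$ trials. At the first success, add $\{q_i:i\in J\}$ to $T$, delete $R$ from $S$, and go to Step 2.
4. Return $y=\big(\sum_{j\in S}y_j+\zeta mN\big)/|S|$.

**Lemma 2.** *Algorithm 1 has fewer than $k$ successful trials and runs in expected polynomial time. Throughout, $|S|\ge m/2$, and $\mathrm{Span}(T)$ and $M$ have dimension at most $k^2$.*

*Proof.* A successful trial has $\mathrm{gain}(R)>1/32$ and $|R|\le32\beta m$. Suppose $q$ is close and $\mathrm{Deep}(q)\subseteq R$. The function $X_q-\tilde X_q-1/4$ belongs to $M$, lies below $X_q$ on $S\setminus R$, and is within $\tau+1/4\le1/2$ of $X_q$. Thus $N_q$ is at least halved, and $\rho$ is multiplied by at most $63/64$. There are at most $1+64\ln(4/\delta)<k$ successes. Each trial selects at most $k/100$ coordinates for $M$, which gives the dimension bound.

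Consider one execution of Step 2. The generators $1$ and $F_q/\delta$ are integer functions bounded by $4n^8$. Choose a basis of $\mathrm{Span}(T)$ among them. Its Gram determinant over $S$ is a positive integer, at most $(32n^{17})^{k^2}\le e^{k^3/2}$. By the matrix determinant lemma, deleting $j$ multiplies it by

$$1-\max_{p\ne0}\frac{p(j)^2}{\sum_{i\in S}p(i)^2},$$

which is at most $e^{-D/m}$ for an outlier. Outliers exist only if $D<m$, so the dimension drops after at most $k^3m/(2D)+1\le k^3m/D$ deletions. Choosing a new basis after each drop bounds the deletions by $k^5m/D=\beta m$. The whole algorithm therefore deletes at most $33k\beta m=m/2$ indices. □

**Lemma 3.** *For every set $B$ of at most $2\varepsilon m$ indices, the output $y$ dominates a convex combination of the $y_j$ with $j\notin B$.*

*Proof.* We may assume $B\subseteq S$. There are no outliers, so every $p\in\mathrm{Span}(T)$ satisfies $\sum_Bp^2\le2\varepsilon D\sum_Sp^2\le\frac12\sum_Sp^2$. Summation over $S\setminus B$ thus defines an inner product on $\mathrm{Span}(T)$. Hence there is $l\in\mathrm{Span}(T)$ with

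$$\sum_{S\setminus B}lp=\sum_Bp\quad\text{for all }p\in\mathrm{Span}(T).$$

Write $|l|_2^2=\sum_Sl^2$. Taking $p=l$ gives $|l|_2^2/2\le2\varepsilon m\sqrt{D/m}\,|l|_2$. Therefore $\max_S|l|\le\sqrt{D/m}\,|l|_2\le4\varepsilon D=\zeta$.

The weights $\omega=1+l$ on $S\setminus B$ lie in $[0,1+\zeta]$ and satisfy $\sum_{S\setminus B}\omega p=\sum_Sp$ on $\mathrm{Span}(T)$. In particular, their sum is $|S|$. If $p$ attains $N_q$, then

$$\sum_{S\setminus B}\omega F_q\le\sum_Sp+(1+\zeta)\sum_S(F_q-p)=\sum_SF_q+\zeta mN_q=|S|\,y(q).$$

The required convex combination has coefficients $\omega(j)/|S|$. □

### 4.2 Bounding the added capacity

For each $q\in Q$, take an independent Poisson process on $[1,\infty)$ with intensity $4k\,a^{-2}\,da$, and let $\xi_q$ be the sum of its points. These processes are independent of the algorithm. Define

$$\psi(y)=\sum_q(\Lambda-\xi_q)\,y(q).$$

We always have $\psi(y)\le\Lambda\|y\|_1$ for $y\ge0$. For each fixed $y\ge0$ we also have

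$$\Pr\big[\psi(y)\ge(1-\eta/4)\Lambda\|y\|_1\big]\ge1/2.\tag{7}$$

Indeed, with probability at least $3/4$ no point exceeds $16kn^2$. The points below this value contribute an expected $4k\ln(16kn^2)\le k^2/4$ to each $\xi_q$. By Markov's inequality, they contribute at most $k^2\|y\|_1=\eta\Lambda\|y\|_1/4$ to $\sum_q\xi_qy(q)$ with probability at least $3/4$.

The next lemma says that merging almost never increases $\psi$ appreciably.

**Lemma 4.** *For any fixed input to Algorithm 1,*

$$\Pr\big[\psi(y)>\max_j\psi(y_j)+\Lambda\delta\big]\le n^{-3},$$

*where the probability is over both the algorithm and $\psi$.*

*Proof.* If the algorithm ends with $\rho\le\delta$, then $\psi(y)\le\max_j\psi(y_j)+2\zeta\Lambda\delta$ and the event is impossible. The probability that it ends with $\rho>\delta$ in a state where trials succeed with probability above $n^{-4}$ is at most $ke^{-n}$. We therefore fix a final state with $\rho>\delta$ and success probability at most $n^{-4}$. Only $\psi$ is now random.

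Let $\mathcal E$ be the event that $s(j)=(\psi(y)-\psi(y_j))/\rho$ is positive for every $j\in S$. It suffices to bound its probability. On $\mathcal E$,

$$\|s\|=\zeta\,\psi(N)/\rho\le\zeta\Lambda=\tau/8.\tag{8}$$

Mark a point $a$ of the process of $q$ if $g=aN_q/\rho$ lies in $[1,2]$. Since $N_q\le\rho$, the expected number of marked points at $q$ is $2k\pi(q)$. Their total number is Poisson with mean $2k$, and is below $k$ with probability at most $(2/e)^k$.

Condition on there being at least $k$ marked points, and choose $k$ of them in random order. This gives independent pairs $(q_i,g_i)$, where $q_i$ has law $\pi$ and $g_i$ independently has density $2/g^2\le2$ on $[1,2]$. The pairs are independent of all the other points. Consequently

$$s=\frac{\psi(y)}\rho+X_0+\sum_{i=1}^kg_iX_{q_i},\tag{9}$$

where the function $X_0$ is independent of the pairs. Condition on $X_0$. The first term of (9) is a constant function, so it belongs to $\mathrm{Span}(T)$.

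Regard $q_1,\dots,q_k$ as the draws of a trial. This trial succeeds with probability at most $n^{-4}$. We consider its two ways of failing.

*Case 1: $|J|>k/100$.* Condition on all $q_i$ and on the $g_i$ with $i\notin J$. For $i\in J$, let $M_i$ be the space against which $X_{q_i}$ was tested. By (8) and (9), the event $\mathcal E$ requires

$$\mathrm{dist}\Big(X_0+\sum_{i'}g_{i'}X_{q_{i'}},\ M_i\Big)\le\tau/8.$$

This condition does not depend on the $g_{i'}$ with $i'\in J$ and $i'<i$. Given the later multipliers, it confines $g_i$ to an interval of length at most $1/4$, because $\mathrm{dist}(X_{q_i},M_i)>\tau$. Exposing the multipliers in reverse order shows that this case contributes at most $2^{-k/100}$.

*Case 2: $|J|\le k/100$ and (6) holds.* We take a union bound over $J$. Fix an index set $J$, and condition only on the $q_i$ with $i\in J$. They determine $M$, and we may assume that (6) holds for it. The other $q_i$ remain independent with law $\pi$. If the trial selects this $J$, all of them are close. We bound the probability of the event $\mathcal E'$ that they are all close and $\mathcal E$ holds.

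On $\mathcal E'$, equations (8) and (9) give $\|\tilde X_0\|\le3k\tau$. This is a condition on fixed data, so we may assume it. They also give

$$s=l+\tilde X_0+\sum_{i\notin J}g_i\tilde X_{q_i},\qquad l\in M,\quad\|l\|\le6k\tau.\tag{10}$$

By Auerbach's lemma, $M$ has a basis $p_1,p_2,\dots$ of unit vectors in which every $l\in M$ has coefficients of absolute value at most $\|l\|$. Thus $|l+\tilde X_0|$ is bounded pointwise by the fixed function

$$\Phi=|\tilde X_0|+6k\tau\sum_i|p_i|,\qquad\|\Phi\|\le9k^3\tau.$$

For close $q$, let $\mathrm{Big}(q)=\{j:|\tilde X_q(j)|>1/(16k)\}$. For other $q$, let it be empty. In both cases $|\mathrm{Big}(q)|\le16k\tau m$. Let $R_0$ consist of the indices $j$ such that

$$\Phi(j)>1/8\quad\text{or}\quad\pi\{q:j\in\mathrm{Big}(q)\}>1/(4k^2).$$

Markov's inequality gives $|R_0|\le(72+64)k^3\tau m$. So for every $K\subseteq\{1,\dots,k\}\setminus J$, the set $R_K=R_0\cup\bigcup_{i\in K}\mathrm{Big}(q_i)$ has size at most $\beta m$.

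On $\mathcal E'$, suppose $i\notin J$ and $j\in\mathrm{Deep}(q_i)\setminus R_0$. Then $j\in\mathrm{Big}(q_{i'})$ for some $i'\notin J\cup\{i\}$. Otherwise (10) would give $s(j)<1/8-1/4+1/8=0$.

Start with $K=\emptyset$ and repeat the following step at most $k/8$ times. Choose $i\notin J\cup K$ with $\mathrm{Deep}(q_i)\not\subseteq R_K$, if there is one. Let $j$ be the least element of $\mathrm{Deep}(q_i)\setminus R_K$, and choose $i'$ as in the preceding paragraph. Necessarily $i'\notin K$. Add $i$ and $i'$ to $K$. There are two outcomes.

- All $k/8$ steps are completed. Fix the sequence of pairs $(i,i')$ and expose their draws in that order. At each step, $j\notin R_0$ is determined before $q_{i'}$ is exposed, so $j\in\mathrm{Big}(q_{i'})$ has probability at most $1/(4k^2)$. Summing over sequences gives at most $\big(k^2/(4k^2)\big)^{k/8}=2^{-k/4}$.
- The process stops earlier. At least $k/2$ indices lie outside $J\cup K$, and each has $q_i$ close and $\mathrm{Deep}(q_i)\subseteq R_K$. For fixed $K$, expose its draws first and apply (6). Summing over $K$ gives at most $2^k16^{-k/2}=2^{-k}$.

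There are at most $(100e)^{k/100}\le2^{k/8}$ choices of $J$, so Case 2 contributes at most $2^{1-k/8}$. Altogether, the probability in the lemma is at most

$$ke^{-n}+(2/e)^k+n^{-4}+2^{-k/100}+2^{1-k/8}\le n^{-3}.\qquad□$$

**Theorem 1.** *Let $H$ be a directed acyclic graph with at most $n$ vertices, no parallel arcs and a single source $o$. Its arcs have rational weights $d_e>0$ and rational lengths $\ell_e\ge0$, and every path has length at most $1$. Let $\ell^*(v)$ be the largest length of an $o$–$v$ path. Let $\eta\in[n^{-3},1]$, and let $\varepsilon=\Theta(\eta/\log^{12}n)$ be as above.*

*For any $v\ne o$, one can compute in expected polynomial time capacities $c\ge0$ such that:*

*(a) $\sum_ec_e\ell_e\le\ell^*(v)+\eta$;*

*(b) for every arc set $B$ containing at most an $\varepsilon$ fraction of the weight entering each vertex, $H-B$ has a unit $o$–$v$ flow within the capacities $c$.*

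*Each capacity is a ratio of integers of size $n^{O(1)}$.*

*Proof.* Let $Q=E(H)$, and let $\ell'_e$ be the least multiple of $\delta$ greater than $\ell_e$. We compute vectors $Y_v\in\mathbb R_+^Q$ in topological order, starting with $Y_o=0$.

Suppose $v$ has $i$ incoming arcs, of total weight $d_H^-(v)$. For each $e=(u,v)$, list $\lfloor2i\,d_e/d_H^-(v)\rfloor$ copies of $Y_u+\ell'_e\mathbf 1_e$. The list has length $m\in[i,2i]$. Run Algorithm 1 on it, and round the output up to multiples of $\delta$ to obtain $Y_v$. If $\|Y_v\|_1>\ell^*(v)+\eta$, abort and restart the whole computation. Until an abort, all inputs to Algorithm 1 have norm at most $4$.

If there is no abort, set $c_e=Y_v(e)/\ell'_e$. This gives (a) and the bound on the encoding. A set $B$ as in (b) accounts for at most $2i\varepsilon\le2\varepsilon m$ entries of each list. By Lemma 3 and induction, $c$ dominates a convex combination of $o$–$v$ paths avoiding $B$. This gives (b).

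It remains to bound the probability of an abort. The inputs to Algorithm 1 are independent of $\psi$. By Lemma 4, with probability at least $1-n^{-2}$ no call in one run increases $\psi$ by more than $\Lambda\delta$. Rounding an output increases $\psi$ by at most $\Lambda n^2\delta$. On this event, induction gives for every computed vector

$$\psi(Y_v)\le\Lambda\big(\ell^*(v)+n(2+n^2)\delta\big)\le\Lambda\big(\ell^*(v)+\eta/4\big).\tag{11}$$

Now condition on a run that aborts at $v$. By (7), with probability at least $1/2$,

$$\psi(Y_v)>(1-\eta/4)\Lambda(\ell^*(v)+\eta)\ge\Lambda\big(\ell^*(v)+\eta/2\big),$$

which contradicts (11). Hence a run aborts with probability at most $2n^{-2}$. □

## 5 LOWER BOUND ALGORITHM

We return to Problem 1. Fix a rational $\gamma\in[1/(4n),1/4]$ and set $\Delta=\gamma/(8\lceil\log n\rceil)$. Take $\varepsilon$ from Theorem 1, with $\eta=\Delta/4$ and with $8n$ as the bound on the number of vertices. Put

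$$\mu=\lceil2/\varepsilon\rceil=O(\gamma^{-1}\log^{13}n).$$

Let $(x,h,z)$ satisfy (1)–(4). We will either round it to a schedule or find a violated inequality (5), in the manner of Carr et al. (2000). Call a pair $(P,Z)$ of disjoint vertex sets *separated* if $h_{uv}\ge\Delta$ for all $u\in Z$ and $v\in P$. The first lemma uses the ball-growing method of Leighton & Rao (1999).

**Lemma 5.** *Suppose $|U|\ge2$ and $x_v\ge\gamma$ on $U$. In polynomial time one can find a separated pair $(P,Z)$ in $U$ with $|P|,|Z|\ge|U|/15$.*

*Proof.* Form a directed graph on $U$ with an arc $(u,v)$ whenever $h_{uv}<\Delta$. By (3) and (4), it has no cycle with at most $8\lceil\log n\rceil$ arcs.

Choose a vertex. Grow its out-ball, one layer at a time, until the next layer is at most a quarter of the size of the ball. Do the same for its in-ball. Both radii are at most $4\log n$, so the balls share only their center. The smaller one has at most $\lfloor(|U|+1)/2\rfloor\le2|U|/3$ vertices. Make it a cluster, discard its next layer, and repeat in the remaining graph.

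Place each out-ball after all clusters created later, and each in-ball before them. No arc goes from a cluster to an earlier one in this order. The clusters cover at least $4|U|/5$ vertices. Split the order into a prefix $P$ and a suffix $Z$ whose sizes differ by at most the largest cluster size. The pair is separated, and each side has at least $(4/5-2/3)|U|/2=|U|/15$ vertices. □

Write $E(U)$ for the arcs inside $U$, and $d(X,v)$ for the weight of the arcs from a set $X$ to $v$.

**Lemma 6.** *Given $U\subseteq V$ and a separated pair $(P,Z)$ in $U$, one can find in expected polynomial time either a violated inequality (5), or a set $A$ with $P\subseteq A\subseteq U\setminus Z$ and*

$$\sum_{v\in A}\big(d(U\setminus A,v)-\mu r_v\big)^+\le\frac2\Delta\sum_{e\in E(U)}d_ez_e.\tag{12}$$

*Proof.* We label $U$ by a variant of Dijkstra's algorithm (Knuth, 1977). Set $\varphi=0$ on $Z$. The tentative label of an unlabeled vertex $v$ is the least $\theta$ for which the arcs $e=(u,v)$, with $u$ labeled and $\varphi(u)+z_e\le\theta$, have total weight greater than $\mu r_v$. Repeatedly fix a smallest finite tentative label as $\varphi(v)$, and record the corresponding arc set $I_v$. Give the remaining vertices the label $\infty$.

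Labels are fixed in nondecreasing order. Thus, for each $v\in U\setminus Z$,

$$\sum\{d_e:\ e=(u,v)\in E(U),\ \varphi(u)+z_e<\varphi(v)\}\le\mu r_v.\tag{13}$$

Suppose first that some $v\in P$ has $\varphi(v)\le\Delta/2$. Let $H$ consist of the vertices labeled no later than $v$, with their recorded arcs and lengths $z_e$. Add a source $o$ and, for each $u\in Z$, an arc $(o,u)$ of weight one and length $x_v-h_{uv}\in[0,x_v-\Delta]$. This graph is acyclic, $o$ is its only source, and all its paths have length at most $x_v-\Delta/2$.

A fault set removes weight at most $2r_u\le\varepsilon\mu r_u$ from $I_u$, which is at most an $\varepsilon$ fraction. Apply Theorem 1, read the capacity of $(o,u)$ as $c_u$, and set $c_e=0$ outside $H$. By (b) and path decomposition, $c$ is robust. By (a), the right side of (5) is at most $x_v-\Delta/4$. The inequality is violated.

Otherwise, take $\theta$ uniformly in $[0,\Delta/2]$ and let $A=\{v\in U:\varphi(v)>\theta\}$. Then $P\subseteq A\subseteq U\setminus Z$. By (13), the left side of (12) is at most the weight of the arcs $e=(u,v)\in E(U)$ with $\varphi(u)\le\theta<\varphi(u)+z_e$. Each arc has this property with probability at most $2z_e/\Delta$. The best of the at most $n+1$ possible sets $A$ satisfies (12). □

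**Algorithm 2: Round or Separate**

1. Apply Lemma 6 with $U=V$, $P=\{v:x_v\ge2\gamma\}$ and $Z=\{v:x_v<\gamma\}$. This pair is separated by (2). Call the resulting set $A_0$.
2. Order $A_0$ recursively. To order a set $U$ with $|U|\ge2$, obtain $(P,Z)$ from Lemma 5 and then $A$ from Lemma 6. Place $A$ before $U\setminus A$, and order both parts.
3. If any call finds a violated inequality, stop and return it. Otherwise, return the ordered set $A_0$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given any instance of Problem 1 and a rational $\gamma\in[1/(4n),1/4]$, one can compute in expected polynomial time a number $L$ and a schedule $\sigma$ such that:*

*(a) $L\le\mathrm{OPT}$;*

*(b) the vertices outside $\sigma$ have total weight at most $(1+4\gamma)(W-\kappa)$;*

*(c) $\mathrm{cost}_\lambda(\sigma)\le C\gamma^{-1}\log^2n\cdot L$, where $\lambda=C\gamma^{-1}\log^{14}n$.*

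*These statements hold for every outcome of the random choices. If $\kappa=W$, then $\sigma$ contains every vertex.*

*Proof.* Suppose Algorithm 2 returns a schedule $\sigma$. Every vertex outside it has $1-x_v>1-2\gamma$. By (1), these vertices have weight at most $(W-\kappa)/(1-2\gamma)$, which gives (b).

Each recursive split leaves parts of size at most $14|U|/15$. Counting Step 1, there are at most $\nu=12\lceil\log n\rceil$ levels, and the sets $U$ on one level are disjoint. Each missing arc $(u,v)$ goes from $U\setminus A$ to $A$ in exactly one call. Summing (12), and using $x_v\ge\gamma$ on $A_0$, gives

$$\mathrm{cost}_{\nu\mu}(\sigma)\le\frac1\gamma\sum_vf_vx_v+\frac{2\nu}\Delta\sum_ed_ez_e.$$

This is at most $4\nu/\Delta$ times the objective value of $(x,h,z)$.

For an integer $b\ge0$, let $\mathcal K_b$ be the convex hull of the binary points of Lemma 1 with objective value at most $b$. Given a separation oracle, the ellipsoid method finds a point of a 0/1 polytope, or proves it empty, in oracle-polynomial time (Grötschel et al., 1988). Our oracle first checks the variable bounds, (1)–(4) and the bound $b$, and then runs Algorithm 2. Every inequality it returns is valid for $\mathcal K_b$ and has polynomial encoding length.

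We halt as soon as a schedule is returned. If the method outputs a point of $\mathcal K_b$, we run Algorithm 2 on that point, and it must return a schedule. We therefore either prove $\mathrm{OPT}>b$, or obtain a schedule satisfying (b) with $\mathrm{cost}_{\nu\mu}(\sigma)\le4\nu b/\Delta$.

We know that $\mathrm{OPT}>-1$, and the second outcome must occur for $b=\sum_vt_v$. Binary search gives an integer $L$ for which we have both $\mathrm{OPT}>L-1$ and a schedule for $b=L$. Since $\mathrm{OPT}$ is an integer, (a) follows. Finally, $4\nu/\Delta=O(\gamma^{-1}\log^2n)$ and $\nu\mu=O(\gamma^{-1}\log^{14}n)$, which gives (c). □

### 5.1 The case of convex costs

Suppose that missing influence $b$ costs vertex $v$ the amount

$$g_v(b)=\sum_ja_{vj}(b-r_{vj})^+,$$

with integers $a_{vj}>0$ and $r_{vj}\ge0$. Up to scaling, these are all the nondecreasing convex piecewise linear functions with rational data that vanish at zero.

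**Corollary 1.** *Let $n'$ be $n$ plus the total number of terms. For some $\lambda=O(\log^{14}n')$, one can find in expected polynomial time an ordering $\sigma$ of $V$ such that every ordering $\sigma'$ of $V$ satisfies*

$$\sum_vg_v\big(b_\sigma(v)/\lambda\big)\le\sum_vg_v\big(b_{\sigma'}(v)\big).$$

*Proof.* Discard the terms with $r_{vj}\ge d^-(v)$, since they never contribute. Build a new network on $V$ and one vertex $v_j$ for each term. Give $v_j$ tolerance $a_{vj}r_{vj}$ and an arc $(u,v_j)$ of weight $a_{vj}d_{uv}$ for each $(u,v)\in E$. Give $v$ tolerance zero and arcs $(v_j,v)$ of weight greater than $\lambda\sum_ug_u(d^-(u))$. All fixed prices are zero.

Any $\sigma'$ gives a full schedule of the same cost, by inserting the $v_j$ just before $v$. Apply Theorem 2 with full adoption and $\gamma=1/4$. Its cost factor is at most $\lambda$, so the resulting schedule places every $v_j$ before $v$. Let $\sigma$ be its restriction to $V$. The influence missing at $v_j$ is at least $a_{vj}b_\sigma(v)$, and hence

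$$\sum_{v,j}a_{vj}\big(b_\sigma(v)-\lambda r_{vj}\big)^+\le\lambda\sum_vg_v(b_{\sigma'}(v)).$$

Divide by $\lambda$. □

For example, the sum of the $i$ largest values $b_\sigma(v)$ equals $\min_{r\ge0}\big(ir+\sum_v(b_\sigma(v)-r)^+\big)$. Trying zero and the powers of two for $r$ gives an ordinary $2\lambda$-approximation for this objective, for every $i$.

## 6 LIMITS OF DUAL BOUNDS

We first show that augmenting tolerances does not rescue the two bounds compared by Melo et al. (2023).

**Proposition 1.** *For $n=m^2$ with $m$ divisible by $4$, there is an instance with $\alpha=1$ on which their linear relaxation has value $0$, their component bound is $\sqrt n-1$, and $\mathrm{OPT}_\lambda\ge n/8$ for all $\lambda\le\sqrt n/4$.*

*Proof.* Arrange $m$ layers of $m$ vertices in a cycle. Include all arcs from each layer to the next, with weight one, and set every threshold to $m-1$.

In their relaxation, activate every vertex and let every arc exert a fraction $1-1/m$ of its influence. Each threshold is met without incentives. Every cycle has at least $m$ arcs, so the cycle inequalities hold. The graph is strongly connected, so the component bound is $m-1$.

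In any full schedule, consider the first layer to reach $m/2$ active vertices. Each of those vertices misses more than $m/2$ units of influence and costs at least $m/2-\lambda\ge m/4$. □

On these instances, for large $n$, Theorem 2 returns $L=\Omega(n/\log^2n)$. We next show that its two factors cannot both be constant.

**Theorem 3.** *For all constants $\lambda,\theta\ge1$, given an LCIP instance with $\alpha=1$ and a number $K$, it is NP-hard to distinguish $\mathrm{OPT}\le K$ from $\mathrm{OPT}_\lambda>\theta K$.*

*Proof.* Guruswami & Lee (2018) proved the following for all integers $a,s\ge2$ and every $\epsilon>0$. Given an $as$-uniform hypergraph, it is NP-hard to distinguish these cases:

- its vertices can be colored with $s$ colors so that every edge contains each color at least $a-1$ times;
- every set containing an $\epsilon$ fraction of its vertices contains an edge.

We may assume that $\lambda$ is an integer. Take $a=s=2\lambda$ and $\epsilon=1/(2s)$. In the first case, each color occurs at most $s^2-(s-1)^2=2s-1$ times in an edge.

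Let the hypergraph have $m$ vertices. Take the nodes of a complete $m$-ary tree of constant depth $q$, and put $M=m^q$. Identify the children of each internal node $v$ with the vertices of the hypergraph. For each edge, create a *check vertex* with tolerance $(2s-1)M$. It has arcs of weight $M$ from the $s^2$ corresponding children, and an arc of weight $M$ to $v$. Add an arc of weight one from the root to each leaf. Tree nodes have tolerance zero, and all fixed prices are zero.

In the first case, choose a largest color class. From the bottom up, activate the tree nodes whose paths from the root avoid this class, placing the check vertices of each node just before it. Only the leaves need incentives, at total cost at most $K=(m(1-1/s))^q$. Once the root is active, all remaining vertices can be activated for free.

In the second case, consider a full schedule with $\mathrm{cost}_\lambda<M$. Every internal node comes after all its check vertices. Every check vertex comes after at least one of its in-neighbors, because $s^2-\lambda(2s-1)=\lambda\ge1$. So the children that come after an internal node contain no edge, and they form less than an $\epsilon$ fraction. At least $(m(1-\epsilon))^q$ leaves therefore precede the root, and each costs one.

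Thus $\mathrm{OPT}_\lambda\ge(m(1-1/(2s)))^q$ in the second case. This exceeds $\theta K$ for a large enough constant $q$. □

## 7 CONCLUSION

Robust path inequalities give an efficiently computable dual bound for the LCIP on every weighted directed network. The bound is within $O(\log^2n)$ of the cost of a solution with polylogarithmically enlarged tolerances and, for partial adoption, slightly reduced coverage. It answers the request of Melo et al. (2023) for bounds with $\alpha<1$ in this bicriteria sense, which is informative for thresholds close to unanimity.

The main open question is how little augmentation suffices. Theorem 3 excludes a constant augmentation with a constant cost factor, but leaves a wide gap below $\log^{14}n$. A simpler or deterministic construction of the capacities in Theorem 1 would also be a step toward using these inequalities in branch-and-cut algorithms.
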